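# Power thresholds for variance ratio tests with many common trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the variance ratio tests VR($d_L,d_R$) of Nielsen, Seo, and Seong for the hypothesis of $d$ common trends, when one of the $d$ directions has autoregressive root $1-\kappa d/T$. Trend innovations are Gaussian, $T\to\infty$ is followed by $d\to\infty$, and the level tends to zero subexponentially in $d$. For VR(2,1) and every VR($d_L$,0), the power of the maximum eigenvalue test jumps from zero to one at an explicit value of $\kappa$. This value is $4$ for VR(1,0), $\frac83(\sqrt7-1)$ for VR(2,0), and $3+\sqrt5$ for the bandwidth-free VR(2,1). Without feedback to the other trends, no test detects an unknown direction when $\kappa<4$. The power of the corresponding trace tests tends to zero for every $\kappa$.

**JEL codes:** C12, C32.

**Keywords:** cointegration, common trends, local power, phase transition, variance ratio.

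## 1 Introduction

We study the power of tests for the number of stochastic trends in a vector- or function-valued time series. Nielsen, Seo, and Seong (2023), henceforth NSS, construct a family of such tests. They project the series onto a subspace slightly larger than needed and compare the (long-run) variances of two transforms of the projection, with integration orders $d_L>d_R$. The resulting generalized eigenvalues enter the test through their maximum or their trace.

All these tests are consistent against fixed alternatives. NSS choose among them on practical grounds and by simulation. They prefer VR(2,1), which needs no bandwidth, and they use the trace throughout. Their Table 1 shows that power can fall quickly as trends are added, and their labor market application finds about nine trends. We therefore ask how fast a cointegrating relation must adjust for each test to distinguish it from many surrounding trends.

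We give one of $d$ directions the root $1-\kappa d/T$, assume Gaussian trend innovations, and let first $T$ and then $d$ diverge. The level tends to zero, as consistent sequential testing requires, but more slowly than exponentially in $d$. We treat VR(2,1) and all VR($d_L$,0), which include the three pairs that NSS implement. There are three main findings.

First, each maximum eigenvalue test has a sharp threshold $\kappa_*$, with limiting power zero below it and one above it. The threshold is determined by a single function of frequency, which we call the gain of the test. It does not depend on how strongly the relation feeds back into the other trends.

Second, the thresholds can be computed. VR(1,0) has $\kappa_*=4$, the smallest value possible for any test when there is no feedback. VR(2,1) has $\kappa_*=3+\sqrt5$, so avoiding a bandwidth costs about 31% more observations. The threshold of VR($d_L$,0) grows like $\sqrt{d_L}$.

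Third, the trace versions of these tests have limiting power zero for every $\kappa$. In this regime the choice between maximum and trace matters more than the choice of $(d_L,d_R)$.

### Comparisons with existing work

VR(2,1) extends the test of Breitung (2002), and VR(1,0) extends those of Shintani (2001) and Chang, Kim, and Park (2016). Local power comparisons for cointegration tests usually rest on simulating Ornstein–Uhlenbeck functionals in a fixed dimension. In this way Cavaliere, Fanelli, and Paruolo (2009) find that likelihood-based trace and maximum eigenvalue tests have comparable power, which declines with the number of trends. Reichold (2022) finds a considerable power loss for a residual-based variance ratio test. We know of no earlier analytic thresholds or efficiencies for the VR family as the number of trends grows.

Onatski and Wang (2018) study the bulk of Johansen's eigenvalues in high dimension, including under our order of limits. Bykhovskaya and Gorin (2022a) obtain the null limit of the largest eigenvalues of a modified Johansen statistic. Their Section 3.2 anticipates a role for spiked random matrices and argues informally that the trace should lose power. Bykhovskaya and Gorin (2022b) give a lower bound on the power of their test. These papers treat different statistics, and they allow the dimension to be proportional to $T$, which we do not.

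Our transition is of the type discovered by Baik, Ben Arous, and Péché (2005). The fixed-point equation behind it is a version of that in Silverstein and Bai (1995), here with infinitely many weights that are unbounded and may have both signs. Contiguity below a spike threshold goes back to Onatski, Moreira, and Hallin (2013), and our second moment calculation is as in Cai, Ma, and Wu (2015). Ranking spectral methods through their weight functions parallels Mondelli and Montanari (2019). To show that power vanishes all the way up to $\kappa_*$, we use an auxiliary contiguous alternative built from the gain. This avoids any distribution theory for extreme eigenvalues.

Section 2 sets out the model, Section 3 gives the thresholds, Section 4 compares them with a bound for all tests, and Section 5 concludes. Notation and proofs are in the appendices.

## 2 A slowly adjusting relation among stochastic trends

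Let $\mathcal H$ be a separable Hilbert space, let $d\ge3$, and let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^d$. The null hypothesis is that there are $d$ trends. All statistics are computed from demeaned data.

**Assumption 1.** For $t=1,\dots,T$,
$$X_t=\zeta+\sum_{i=1}^d x_{it}f_i+\nu_t,\qquad \Delta x_t=T^{-1}\Pi x_{t-1}+u_t,\qquad \Pi=-\kappa d\,(e_1-\beta e_2)e_1',$$
where $x_0=0$, $\kappa\ge0$, $\beta\in\mathbb R$, and $f_1,\dots,f_d\in\mathcal H$ are linearly independent. The $u_t$ are iid $N(0,I_d)$. The sequence $\nu_t$ is stationary and independent of $\{u_t\}$, and its law does not depend on $\Pi$. When $\kappa=0$, the series $X_t-\zeta$, the slack extractor, and the kernels and bandwidths satisfy the conditions of Theorem 3.1 of NSS if $d_R=1$, and of their Theorem 3.2 if $d_R=0$.

The null is $\kappa=0$. If $\kappa>0$, the first coordinate has root $1-\kappa d/T$, and $\beta$ measures its feedback into the second. Every rank-one $\Pi$ with negative trace has this form after a rotation, which can be absorbed into the $f_i$.

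Let $J$ solve $dJ=\Pi J\,dr+dW$ on $[0,1]$ with $J(0)=0$, where $W$ is a standard Brownian motion in $\mathbb R^d$. Put $J_1=J-\int J$ and $J_\ell(r)=\int_0^rJ_{\ell-1}$. Writing $L=d_L$, define
$$N=\int J_LJ_L',\qquad M=\begin{cases}\int J_1J_1'&\text{if }d_R=1,\\ I_d&\text{if }d_R=0.\end{cases}$$

**Proposition 2.1.** *Under Assumption 1, with $d$ fixed and $T\to\infty$, the $d$ smallest normalized eigenvalues $\tilde\mu_1,\dots,\tilde\mu_d$ of the VR($d_L,d_R$) problem converge jointly in distribution to the eigenvalues of $N^{-1}M$.*

The two test statistics therefore converge to
$$\mathcal F_{\max}=\lambda_{\max}(N^{-1}M),\qquad \mathcal F_{\rm trace}=\operatorname{tr}(N^{-1}M).$$
For either limit $\mathcal F$ and a critical value $\mathrm{cv}_d>0$, the *power* is $\mathrm P(\mathcal F\ge \mathrm{cv}_d)$. The *level* $\alpha_d$ is the same probability at $\kappa=0$. From now on $d\to\infty$ with $\kappa$ and $\beta$ fixed.

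## 3 Power of the variance ratio tests

**Assumption 2.** Either $(d_L,d_R)=(2,1)$, or $(d_L,d_R)=(L,0)$ for a fixed integer $L\ge1$.

For functions on $(0,\infty)$, let $\langle f,g\rangle=\pi^{-1}\int_0^\infty fg$. The alternative is described by
$$\psi_\kappa(\omega)=\frac{\kappa^2}{\omega^2+\kappa^2}.$$
This is the fraction of the spectrum of $\Delta x_{1t}$ that mean reversion removes at frequency $\omega d/T$.

A test is described by an exponent $\gamma$, constants $\theta_*,s_*$, and its *gain* $h$. For VR($L$,0), let $b_L=4L^2\sin(\pi/(2L))/(2L-1)$ and
$$\gamma=2L-1,\qquad s_*=b_L^{2L},\qquad \theta_*=\frac1{(2L-1)s_*},\qquad h(\omega)=\frac1{1+\omega^{2L}/s_*}.\tag{3.1}$$
For VR(2,1), let
$$\gamma=2,\qquad s_*=16(9+4\sqrt5),\qquad\theta_*=\frac1{22+10\sqrt5},\qquad h(\omega)=\frac{1-\theta_*\omega^2}{1-\theta_*\omega^2+\omega^4/s_*}.\tag{3.2}$$
Appendix A shows that $\langle h,h\rangle=1$ and that exactly one $\kappa_*>0$ satisfies
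$$\langle h,\psi_{\kappa_*}\rangle=1.\tag{3.3}$$

### 3.1 Tests based on the maximum eigenvalue

We first find the limit of the statistic.

**Theorem 3.1.** *Under Assumptions 1 and 2, $d^{-\gamma}\mathcal F_{\max}\to1/\theta_\kappa$ in probability, where $\theta_\kappa$ does not depend on $\beta$. We have $\theta_\kappa=\theta_*$ for $0\le\kappa\le\kappa_*$, and $0<\theta_\kappa<\theta_*$ for $\kappa>\kappa_*$. In the latter case,*
$$\frac1{\theta_\kappa}=\frac{2\kappa^2}{\kappa-2}\ \text{ for VR(1,0)},\qquad \frac1{\theta_\kappa}=\frac{4\kappa^2(\kappa-1)}{(\kappa-2)^2}\ \text{ for VR(2,1)}.$$

Below $\kappa_*$ the statistic has the same first-order limit as under the null. This alone does not rule out power, since a smaller shift could still exceed the null fluctuations. The next theorem, our main result, settles the matter.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and consider the test based on $\mathcal F_{\max}$.*

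*(i) If $\kappa>\kappa_*$ and $\log(1/\alpha_d)=o(d)$, the power tends to one.*

*(ii) If $\kappa<\kappa_*$ and $\alpha_d\to0$, the power tends to zero.*

**Corollary 3.1.** *The three pairs implemented by NSS have the constants in Table 1. For VR($L$,0), $\kappa_*\sim\pi\sqrt{2L/3}$ as $L\to\infty$.*

**Table 1: Thresholds of the maximum eigenvalue tests**

| Test | $\mathcal F_{\max}$ under the null, to first order | $\kappa_*$ | $4/\kappa_*$ |
|---|---|---|---|
| VR(1,0) | $16\,d$ | $4$ | $1$ |
| VR(2,0) | $\frac{16384}{27}\,d^3$ | $\frac83(\sqrt7-1)\approx4.39$ | $0.911$ |
| VR(2,1) | $(22+10\sqrt5)\,d^2$ | $3+\sqrt5\approx5.24$ | $0.764$ |

**Remark 3.1.** Part (i) includes fixed levels. Part (ii) allows $\alpha_d\to0$ arbitrarily slowly, so the limit superior of the power at a fixed level $\alpha$ tends to zero with $\alpha$. We do not prove that it equals $\alpha$, and we do not treat power at $\kappa=\kappa_*$.

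**Remark 3.2.** When the test fails to reject, the top-down procedure of NSS counts the relation as a trend. The half-life of the relation is about $T\log2/(\kappa d)$, so the VR(2,1) threshold corresponds to a half-life of about $T/(7.6d)$. For 360 monthly observations and $d=9$, this is roughly five months. The figure is only a guide, since the theorem is asymptotic in $d$.

### 3.2 Tests based on the trace

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold and $\alpha_d\to0$. For every $\kappa$, the power of the test based on $\mathcal F_{\rm trace}$ tends to zero.*

The reason is that one relation raises the trace by only $O(d^\gamma)$. A contiguous change in the null model raises it by as much.

## 4 Efficiency

To have a benchmark, we consider arbitrary tests based on the whole path $J$, with the direction of the relation unknown.

**Theorem 4.1.** *Let $\Pi=-\kappa d\,vv'$, where $v$ is uniform on the unit sphere and $\kappa<4$. Every sequence of tests based on $J$ whose level tends to zero has power, averaged over $v$, tending to zero.*

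VR statistics are rotation invariant, so their power is the same for all $v$. Since $\kappa$ is proportional to $T$ for a given root, $4/\kappa_*$ can be read as a ratio of required sample sizes.

**Corollary 4.1.** *Under Assumption 2, $4/\kappa_*$ is the squared cosine of the angle between $h$ and $\psi_{\kappa_*}$. It equals one only for VR(1,0).*

**Remark 4.1.** This ranking does not conflict with the simulations of NSS, which favor VR(2,1). Letting $T\to\infty$ first removes the error in the long-run variance estimator that VR($L$,0) needs. Our comparison is thus the one least favorable to VR(2,1) in that respect, and its efficiency is still $3-\sqrt5$.

## 5 Conclusion

With many trends and slowly vanishing levels, the maximum eigenvalue tests VR(2,1) and VR($d_L$,0) have sharp local power thresholds, determined by (3.3). The results support the bandwidth-free VR(2,1) problem. They also suggest using its largest eigenvalue when a single slowly adjusting relation is suspected. We have not determined the thresholds of VR($d_L$,1) for $d_L\ge3$, or treated joint limits in $d$ and $T$.

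## Appendix A: Notation, frequency coordinates, and the gain

Positive constants $c,C$ do not depend on $d$, which is taken large. We write "whp" for "with probability tending to one". For operators on $\ell^2$, $B\simeq B'$ means that the rank of $B-B'$ is bounded in $d$. Put $\omega_k=\pi k/d$, let $\operatorname{diag}(g)$ have entries $g(\omega_k)$, and let $\Omega=\operatorname{diag}(\omega^{-2})$.

### A.1 Frequency coordinates

Let $Y$ be the $\infty\times d$ array with rows $(2/d)^{1/2}\int\sin(k\pi r)\,dJ(r)'$, $k\ge1$. The functions $\sqrt2\sin(k\pi r)$ form an orthonormal basis, so $Y$ determines $J$. Under the null its entries are iid $N(0,1/d)$, and we call such an array *standard*. A standard array remains standard in any orthonormal basis of $\ell^2$. Its quadratic forms in trace-class operators are well defined.

Integration by parts shows that $J_1$ has cosine coefficients $-\sqrt d\,Y_k/(k\pi)$, where $Y_k'$ is row $k$. Hence $J_2$ has sine coefficients $-\sqrt d\,Y_k/(k\pi)^2$. Further integration gives a sine or cosine series of the same form plus a polynomial of degree at most $L-3$. Therefore
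$$\int J_LJ_L'=d^{1-2L}\,Y'A_LY,$$
where $A_L\succeq0$ is trace class, $A_L\simeq\Omega^L$, and $A_L=\Omega^L$ for $L\le2$. For $\theta\ge0$, define

| | $A(\theta)$ | $\tau(\theta)$ | $a_\theta(\omega)$ |
|---|---|---|---|
| VR($L$,0) | $A_L$ | $\theta$ | $\omega^{-2L}$ |
| VR(2,1) | $\Omega^2-\theta\Omega$ | $0$ | $\omega^{-4}-\theta\omega^{-2}$ |

The matrix $Q_Y(\theta)=Y'A(\theta)Y-\tau(\theta)I$ decreases in $\theta$, and
$$\mathcal F_{\max}<d^\gamma/\theta\iff Q_Y(\theta)\succ0.\tag{A.1}$$

Let $a_k$ be the eigenvalues of $A(\theta)$, in decreasing order for VR($L$,0) and in diagonal order for VR(2,1). By Weyl's inequalities, $|a_k|\le C(d/k)^2$ for $k>d/2$. If $\theta=0$, also $a_k\ge c$ for $k\le6d$.

For a standard array $Z$ with $d-2$ or $d$ columns,
$$Z'|A(\theta)|Z\text{ has at least }d/4\text{ eigenvalues below }C\text{ whp}.\tag{A.2}$$
Indeed, the terms with $k\le d/2$ have total rank at most $d/2$. The others have total trace at most $Cd$ whp, by Chebyshev's inequality.

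Now write $Y=(y_1,y_2,Z)$. For every $\kappa$, the array $Z$ is standard and independent of $(y_1,y_2)$. Let $V$ be the integration operator on $L^2[0,1]$ and let $U=(I+\kappa dV)^{-1}$. In the sine basis,
$$y_1=U\xi_1,\qquad y_2=\xi_2+\beta(I-U)\xi_1,$$
with $(\xi_1,\xi_2)$ standard. Since $V+V^*$ is the projection onto constants, $\|U\|\le1$ and $U+U^*\simeq2UU^*$. Also
$$(UU^*)^{-1}\simeq I+\kappa^2d^2V^*V\simeq I+\kappa^2\Omega,$$
so $UU^*\simeq\operatorname{diag}(1-\psi_\kappa)$. Thus $\lambda_1y_1+\lambda_2y_2$ has covariance $\Sigma/d$, where
$$\|\Sigma\|\le C,\qquad \Sigma\simeq\operatorname{diag}\big(\lambda_1^2(1-\psi_\kappa)+\lambda_2^2(1+\beta^2\psi_\kappa)\big).\tag{A.3}$$

### A.2 The gain

Define
$$h_{\theta,s}=\frac{sa_\theta}{1+sa_\theta},\qquad \varphi_\theta(s)=\langle h_{\theta,s},1\rangle-1-s\tau(\theta),$$
so that $h=h_{\theta_*,s_*}$. For $\theta\le\theta_*$ and $0<s\le s_*$ we have $sa_\theta>-1/2$, because $s_*\theta_*^2/4<0.04$ in (3.2). Hence $|h_{\theta,s}|<1$. The function $\varphi_\theta(s)$ is strictly concave in $s$ and strictly decreasing in $\theta$, and $\varphi_\theta(0+)=-1$.

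We use a standard residue formula. If $P(z)=c_0+c_1z+c_2z^2+c_3z^3$ has $c_0,c_1,c_2>0$, $c_3\ge0$, and all its roots in the open left half-plane, then
$$\frac1\pi\int_0^\infty\frac{u_0+u_1\omega^2}{|P(i\omega)|^2}\,d\omega=\frac{u_0c_2/c_0+u_1}{2(c_1c_2-c_0c_3)}.\tag{A.4}$$

For VR($L$,0), $\langle h_{\theta,s},1\rangle=s^{1/(2L)}/\{2L\sin(\pi/(2L))\}$. So $\varphi$ vanishes on the curve
$$\theta=\frac1s\left(\frac{s^{1/(2L)}}{2L\sin(\pi/(2L))}-1\right).$$

For VR(2,1), take $w\in(0,1)$ and set
$$p=\frac w2,\qquad q=\frac{w^2}{4(1+w)},\qquad s=q^{-2},\qquad\theta=q(1-w).\tag{A.5}$$
Then $h_{\theta,s}=(1-\theta\omega^2)/|1+pi\omega-q\omega^2|^2$. By (A.4), $\langle h_{\theta,s},1\rangle=(1-\theta/q)/(2p)=1$, so $\varphi$ vanishes on this curve.

Along either curve, differentiation shows that $\theta$ increases with $s$ to a maximum $\theta_*$ at $s_*$. In (A.5) the maximum is at $w_*=(\sqrt5-1)/2$. At the maximum,
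$$0=s\,\partial_s\varphi=\langle h,1-h\rangle-s_*\tau(\theta_*).$$
Together with $\varphi=0$, this gives $\langle h,h\rangle=1$.

For $\theta\in(0,\theta_*)$ we have $\varphi_\theta(s_*)>0$. So $\varphi_\theta$ has exactly one zero $s(\theta)$ in $(0,s_*]$, the one on the curve, and it is positive on $(s(\theta),s_*]$. Put $h_\theta=h_{\theta,s(\theta)}$. As $\theta\uparrow\theta_*$, we have $s(\theta)\to s_*$, $s'(\theta)\to\infty$, and $h_\theta\to h$ in $L^1$.

Let $\kappa>0$. For VR($L$,0), $\langle h_\theta,\psi_\kappa\rangle$ is positive and strictly increasing in both $\theta$ and $\kappa$. Its limit as $\theta\downarrow0$ is below one, because $\langle h_\theta,1\rangle\to1$ and $\psi_\kappa<1$. Moreover, $\langle h,\psi_\kappa\rangle$ increases from $0$ to $2L/(2L-1)$ with $\kappa$.

For VR(2,1), (A.4) with $P(z)=(\kappa+z)(1+pz+qz^2)$ gives
$$\langle h_\theta,\psi_\kappa\rangle=\frac{\kappa/2+\kappa^2q}{1+\kappa w/2+\kappa^2q}.\tag{A.6}$$
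This is positive, and it exceeds one exactly when $\kappa>2/(1-w)$.

In both cases, then, (3.3) has a unique solution. If $\kappa\le\kappa_*$, then $\langle h_\theta,\psi_\kappa\rangle<1$ for all $\theta<\theta_*$, and we set $\theta_\kappa=\theta_*$. If $\kappa>\kappa_*$, then $\langle h_\theta,\psi_\kappa\rangle-1$ changes sign once, from negative to positive, at a point $\theta_\kappa\in(0,\theta_*)$.

Finally, fix $\theta<\theta_*$ and let $B_s=A(\theta)(I+sA(\theta))^{-1}$. For $s\in[c,s_*]$, this operator has bounded norm and trace norm $O(d)$, and $B_s\simeq\operatorname{diag}(h_{\theta,s})/s$. Suppose that $\|\Sigma\|\le C$ and $\Sigma\simeq\operatorname{diag}(g)$, with $g$ bounded and continuous. Convergence of Riemann sums gives
$$d^{-1}\operatorname{tr}(B_s\Sigma)\to\langle h_{\theta,s},g\rangle/s\quad\text{uniformly in }s\in[c,s_*].\tag{A.7}$$

## Appendix B: Proofs of theorems

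We begin with three lemmas. In the first two, we fix $\theta\in(0,\theta_*)$ and work in an eigenbasis of $A=A(\theta)$. The rows of $Z$ are denoted $z_k'$.

**Lemma B.1.** *There is $\delta>0$ such that $\mathrm P(Q_Z(\theta)\succeq\delta I)\ge1-e^{-cd}$ for a standard array $Z$ with at most $d$ columns. The same constants apply if $a_k$ is replaced by zero for all $k>n$, where $n\ge d^2$, and for at most two other $k$.*

*Proof.* First suppose that only the first $n$ rows enter. Let $g,\tilde g,g_0$ have independent $N(0,1/d)$ entries, with $g_0$ scalar. Gordon's (1985) min–max inequality compares the processes $u'Zv+g_0$ and $u'g+v'\tilde g$, indexed by unit vectors $u,v$. For compact $E\subset\mathbb R^n$, it gives
$$\mathrm P\Big(\min_{v,\,x\in E}\max_u\,\{u'(Zv-x)+g_0\}\le0\Big)\le \mathrm P\big(\operatorname{dist}(g,E)\le|\tilde g|\big).$$
Since $g_0\le0$ with probability $1/2$,
$$\mathrm P(Zv\in E\text{ for some unit }v)\le2\,\mathrm P\big(\operatorname{dist}(g,E)\le|\tilde g|\big).$$
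This extends to closed $E$ by exhaustion.

Take $E=\{x:x'Ax\le\lambda\}$ and $s=s_*$. Since $I+sA\succ0$, we have $g'B_sg=\min_x\{x'Ax+|x-g|^2/s\}$. Therefore
$$\mathrm P(\lambda_{\min}(Z'AZ)\le\lambda)\le2\,\mathrm P\big(g'B_sg-|\tilde g|^2/s\le\lambda\big).$$
By (A.7), the variable on the right has mean at least $\tau(\theta)+\varphi_\theta(s)/s-o(1)$. Deleting the stated rows affects only the $o(1)$ term. Put $\delta=\varphi_\theta(s)/(2s)$ and $\lambda=\tau(\theta)+\delta$. Because $B_s$ has bounded norm and trace norm $O(d)$, Bernstein's inequality gives the bound. Letting $n\to\infty$ covers the full array. ∎

When $Q_Z(\theta)\succ0$, define $S(\theta)=A-AZQ_Z(\theta)^{-1}Z'A$. Then
$$y'S(\theta)y=\min_v\big\{(y+Zv)'A(\theta)(y+Zv)-\tau(\theta)|v|^2\big\},\tag{B.1}$$
so $S(\theta)$ is nonincreasing in $\theta$ wherever it is defined.

**Lemma B.2.** *Let $Z$ be standard with $d-2$ columns. Let $y$ be an independent centered Gaussian sequence with covariance $\Sigma/d$, where $\Sigma$ and $g$ are as in (A.7). Then, in probability,*
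$$d^{-1}\operatorname{tr}Q_Z(\theta)^{-1}\to s(\theta),\qquad y'S(\theta)y\to\langle h_\theta,g\rangle/s(\theta).$$

*Proof.* Delete the rows beyond $n=d^{4L+3}$ and those with $a_k=0$. This changes $y'Ay$, $Z'Ay$, and $Z'AZ$ by $O_{\rm P}(d^2/n)$ in norm. Since $|Z'Ay|=O_{\rm P}(d^{2L})$, Lemma B.1 shows that both quantities in the statement change by $o_{\rm P}(1)$.

*Step 1: the entries of $S$.* Fix $\tau\le\tau(\theta)$ and put $Q=Z'AZ-\tau I$, $\hat s=d^{-1}\operatorname{tr}Q^{-1}$, and $S=A-AZQ^{-1}Z'A$. For a pair $K$ of indices, let $Z_K$ consist of these two rows, and let $Q_K$ be $Q$ computed without them.

Let $\mathcal G$ be the event that $Q\succeq\delta I$ and, for all pairs $K$,
$$Q_K\succeq\delta I,\qquad\|Z_KQ_K^{-1}Z_K'-\hat sI_2\|\le d^{-1/3}.$$
The matrix $Z_K$ is independent of $Q_K$, and $|\operatorname{tr}Q_K^{-1}-\operatorname{tr}Q^{-1}|\le2/\delta$ when both lower bounds hold. By Lemma B.1 and Bernstein's inequality, each pair fails with probability at most $C\exp(-cd^{1/3})$. There are polynomially many pairs, so $\mathcal G$ holds whp.

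By the Woodbury identity, the principal submatrix of $S$ on $K=\{k,l\}$ is
$$\big(\operatorname{diag}(a_k,a_l)^{-1}+Z_KQ_K^{-1}Z_K'\big)^{-1}.$$
Put $m_k=\min(|a_k|,1)$, so that $\sum_km_k=O(d)$. On $\mathcal G\cap\{\hat s\in[c,s_*]\}$, expanding this inverse gives
$$S_{kl}=1_{\{k=l\}}\frac{a_k}{1+\hat sa_k}+O(d^{-1/3}m_km_l)\quad\text{uniformly in }k,l.\tag{B.2}$$
We also have
$$d-2=\operatorname{tr}(Q^{-1}Q)=\sum_k(1-S_{kk}/a_k)-\tau d\hat s.$$
On the same event, (B.2) and (A.7) therefore yield
$$\varphi_\theta(\hat s)+(\tau(\theta)-\tau)\hat s=o(1).\tag{B.3}$$

*Step 2: the limit of $\hat s$.* Choose $s_1\in(s(\theta),s_*)$. The left side of (B.3) is bounded below by a positive constant when $\hat s\in[s_1,s_*]$. So, for each fixed $\tau$, $\hat s$ avoids this interval whp.

On $\{Q_Z(\theta)\succeq\delta I\}$, the map $\tau\mapsto\hat s$ is $\delta^{-2}$-Lipschitz, and $\hat s<s_1$ at $\tau=\tau(\theta)-1/s_1$. Move from this point to $\tau(\theta)$ along a fixed grid of mesh less than $\delta^2(s_*-s_1)$. Since $\hat s$ cannot jump over the interval, $\hat s<s_1$ at $\tau=\tau(\theta)$ whp. By (A.2), also $\hat s\ge c$ whp. Now (B.3) gives $\hat s\to s(\theta)$.

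*Step 3: the quadratic form.* Take $\tau=\tau(\theta)$. By (B.2) and Step 2,
$$\sum_kS_{kk}y_k^2=y'B_{s(\theta)}y+o_{\rm P}(1),$$
where $y_k$ here denotes a coordinate of $y$. The leading term has variance $O(1/d)$, and its mean converges by (A.7).

Changing the signs of rows preserves the law of $Z$, the event $\mathcal G$, and $\hat s$. It multiplies $S_{kl}$ by the product of the two signs. Hence the second moment of $\sum_{k\ne l}S_{kl}y_ky_l$ on $\mathcal G\cap\{\hat s\in[c,s_*]\}$ is at most
$$Cd^{-2/3}\,d^{-2}\Big(\sum_km_k^2\Big)^2=O(d^{-2/3}).\qquad∎$$

**Lemma B.3.** *Let $\Psi$ be symmetric with eigenvalues in $(-1,1)$, and suppose that $\operatorname{tr}\Psi^2\le(1-\epsilon)d$ for a fixed $\epsilon>0$. For a unit vector $v$, let $\mathrm P_v$ be the law of an array $Y$ that is standard except that $Yv$ has covariance $(I-\Psi)/d$. Let $\bar{\mathrm P}$ be the average of $\mathrm P_v$ over uniform $v$. Any tests whose rejection probability tends to zero under the standard law $\mathrm P_0$ have the same property under $\bar{\mathrm P}$.*

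*Proof.* Let $\lambda_k$ be the eigenvalues of $\Psi$, and let $\rho$ be the inner product of two independent uniform unit vectors. Gaussian integration, row by row in an eigenbasis of $\Psi$, gives
$$\mathrm E_0\Big(\frac{d\bar{\mathrm P}}{d\mathrm P_0}\Big)^2=\mathrm E\prod_k(1-\lambda_k^2\rho^2)^{-1/2}\le\mathrm E(1-\rho^2)^{-(1-\epsilon)d/2}=\frac{\mathrm B(\frac12,\frac{\epsilon d-1}2)}{\mathrm B(\frac12,\frac{d-1}2)}.$$
Here $\mathrm B$ is the beta function, and we used $1-\lambda^2\rho^2\ge(1-\rho^2)^{\lambda^2}$. The last ratio tends to $\epsilon^{-1/2}$, so the Cauchy–Schwarz inequality completes the proof. ∎

### B.1 Proof of Proposition 2.1

For $\kappa=0$, the statement is Theorems 3.1 and 3.2 of NSS, with the demeaning of their Section 3.5. Their proofs express the limit through the Brownian limit of the partial sums. The convergence thus holds jointly with $T^{-1/2}x_{\lfloor T\cdot\rfloor}\Rightarrow W$.

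The log-likelihood ratio of $(x_t,\nu_t)_{t\le T}$ under $\Pi$ against $0$ is
$$\frac1T\sum_t(\Pi x_{t-1})'\Delta x_t-\frac1{2T^2}\sum_t|\Pi x_{t-1}|^2.$$
Under the null it converges, jointly with the above, to $\int(\Pi W)'dW-\frac12\int|\Pi W|^2$. By Girsanov's theorem, this is the log density of the law of $J$ with respect to that of $W$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives the result. ∎

### B.2 Proof of Theorem 3.1

The Schur complement of $Q_Z(\theta)$ in $Q_Y(\theta)$ is
$$F(\theta)=(y_1,y_2)'S(\theta)(y_1,y_2)-\tau(\theta)I_2.$$
Let $\theta<\theta_*$. Lemma B.2, (A.3), polarization, and $\varphi_\theta(s(\theta))=0$ give
$$F(\theta)\to\frac1{s(\theta)}\begin{pmatrix}1-\langle h_\theta,\psi_\kappa\rangle&0\\0&1+\beta^2\langle h_\theta,\psi_\kappa\rangle\end{pmatrix}\tag{B.4}$$
in probability. With Lemma B.1, this shows that $Q_Y(\theta)\succ0$ whp for $\theta<\theta_\kappa$. It also shows that positive definiteness fails whp for $\theta_\kappa<\theta<\theta_*$.

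Now let $\theta_1>\theta_*$. The map $Q_Z$ is affine in $\theta$. On $\{Q_Z(\theta_1)\succ0\}$ we thus have $-\partial_\theta Q_Z\preceq Q_Z(\theta)/(\theta_1-\theta_*)$ for $\theta<\theta_*$, and so
$$0\le\partial_\theta\log\operatorname{tr}Q_Z(\theta)^{-1}\le(\theta_1-\theta_*)^{-1}.$$
If the probability of this event did not tend to zero, Lemma B.2 would make $\log s(\theta)$ Lipschitz on $(0,\theta_*)$. This contradicts $s'(\theta)\to\infty$. Hence $Q_Z(\theta_1)$, and with it $Q_Y(\theta_1)$, fails to be positive definite whp. The convergence follows from (A.1).

For VR(2,1), substitute $w=1-2/\kappa$ from (A.6) into (A.5). For VR(1,0), put $b=\sqrt{s(\theta)}$. Then $\theta=(b/2-1)/b^2$ and $\langle h_\theta,\psi_\kappa\rangle=b\kappa/\{2(b+\kappa)\}$, which equals one at $b=2\kappa/(\kappa-2)$. ∎

### B.3 Proof of Theorem 3.2

Put $\theta_d=d^\gamma/\mathrm{cv}_d$. By (A.1), the test rejects unless $Q_Y(\theta_d)\succ0$.

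(i) Choose $\theta\in(\theta_\kappa,\theta_*)$. If $\theta_d\le\theta$, Lemma B.1 gives $\alpha_d\le e^{-cd}$. Hence $\theta_d>\theta$ for large $d$, and Theorem 3.1 gives the result.

(ii) We show that $F$ changes little between $\theta_d$ and a fixed point just below $\theta_*$. Let $m=(1-\langle h,\psi_\kappa\rangle)/(2s_*)>0$, and fix $\eta>0$.

*Step 1: an auxiliary alternative.* For $\epsilon\in(0,1)$, put $\psi^\circ=\min(h,1-\epsilon)$. Since $h(0+)=1$, we have $\langle\psi^\circ,\psi^\circ\rangle<\langle h,h\rangle=1$. Moreover,
$$1-\langle h,\psi^\circ\rangle=\langle h,(h-1+\epsilon)_+\rangle\le\epsilon\,\mathrm{Leb}\{h>1-\epsilon\}=o(\epsilon)$$
as $\epsilon\to0$. We can therefore choose $\epsilon$, and then $\theta<\theta_*$, so that
$$\frac{1-\langle h_\theta,\psi^\circ\rangle}{s(\theta)}<\eta\epsilon\tag{B.5}$$
and both diagonal entries in (B.4) exceed $m$.

Replace $\theta_d$ by $\max(\theta_d,\theta)$. This can only increase the power, and the level still tends to zero by Lemma B.1. In particular, $Q_Z(\theta_d)\succ0$ whp. On this event define
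$$D=S(\theta)-S(\theta_d),\qquad \tau_d=\tau(\theta_d)-\tau(\theta),\qquad r_d=\tau_d+d^{-1}\operatorname{tr}D.$$
These depend only on $Z$. We have $\tau_d\ge0$, and $D\succeq0$ by (B.1).

*Step 2: $r_d$ is small.* Let $y^\circ$ be centered Gaussian with covariance $\operatorname{diag}(1-\psi^\circ)/d$, and let $z$ be a standard column, with $y^\circ,z,Z$ independent. The rejection event is rotation invariant. By Lemma B.3 with $\Psi=\operatorname{diag}(\psi^\circ)$, the test applied to $(y^\circ,z,Z)$ therefore accepts whp.

Taking a Schur complement gives $y^{\circ\prime}S(\theta_d)y^\circ>\tau(\theta_d)$ whp. By Lemma B.2 and (B.5), it follows that whp
$$\chi:=\tau_d+y^{\circ\prime}Dy^\circ<y^{\circ\prime}S(\theta)y^\circ-\tau(\theta)<\eta\epsilon.$$
Given $Z$, the variable $\chi$ has mean at least $\epsilon r_d$, because $1-\psi^\circ\ge\epsilon$. It is a nonnegative constant plus a nonnegative Gaussian quadratic form, so its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives $\mathrm P(\chi\ge\epsilon r_d/2\mid Z)\ge1/12$. Hence $r_d\le2\eta$ whp.

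*Step 3: the actual alternative.* We have
$$F(\theta)-F(\theta_d)=\tau_dI_2+(y_1,y_2)'D(y_1,y_2)\succeq0.$$
Given $Z$, its expected trace is at most $Cr_d$, where $C$ depends only on $\beta$. Also $F(\theta)\succ mI_2$ whp. By Markov's inequality, the limit superior of the probability that $F(\theta_d)$ is not positive definite is at most $2C\eta/m$. Since $\eta$ is arbitrary, the power tends to zero. ∎

### B.4 Proof of Theorem 3.3

Let $\mathcal T(Y)=d^{-\gamma}\mathcal F_{\rm trace}$, viewed as a function of the array. Let $Y_0$ be a standard array with last $d-2$ columns $Z$. Interlacing of generalized eigenvalues and Theorem 3.1 give
$$\mathcal T(Y)\le\mathcal T(Z)+2d^{-\gamma}\mathcal F_{\max}\le\mathcal T(Y_0)+C_0\quad\text{whp},\tag{B.6}$$
for a constant $C_0$.

Work in an eigenbasis of $A(0)$. Let $Y_0(u)$ be $Y_0$ with the rows in $\mathcal I=\{1,\dots,2d\}$ multiplied by $e^{-u/2}$. Write $G=Y_0(u)'A(0)Y_0(u)$. Let $G_{\mathcal I}$ and $G_{\mathcal J}$ be the contributions to $G$ of the rows in $\mathcal I$ and in $\mathcal J=\{4d+1,\dots,6d\}$.

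The smallest singular value of a standard $2d\times d$ matrix tends to $\sqrt2-1$. Together with (A.2), this shows that whp, for all $u\in[0,1]$,
$$G_{\mathcal I}\succeq cI,\qquad G_{\mathcal J}\succeq cI,\qquad\operatorname{tr}G^{-2}\ge cd.$$
For VR($L$,0), $\mathcal T=\operatorname{tr}G^{-1}$, so $\partial_u\mathcal T=\operatorname{tr}(G^{-1}G_{\mathcal I}G^{-1})\ge cd$.

For VR(2,1), let $P=\Omega Y_0(u)G^{-1}Y_0(u)'\Omega$, an orthogonal projection. Differentiating and using $P_{kk}=\sum_lP_{kl}^2$ gives
$$\partial_u\mathcal T=\sum_{k\in\mathcal I}\sum_l(\omega_l^2-\omega_k^2)P_{kl}^2.$$
The terms with $l\in\mathcal I$ cancel and the rest are nonnegative. Keeping only $l\in\mathcal J$,
$$\partial_u\mathcal T\ge12\pi^2\operatorname{tr}(G^{-1}G_{\mathcal I}G^{-1}G_{\mathcal J})\ge cd.$$

In both cases, (B.6) now gives $\mathcal T(Y)\le\mathcal T(Y_0(x/d))$ whp, for a sufficiently large constant $x$. The array $Y_0(x/d)$ differs from a standard one in the variances of $2d^2$ entries. Its likelihood ratio has second moment
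$$\{1-(1-e^{-x/d})^2\}^{-d^2}\to e^{x^2}.$$
By the Cauchy–Schwarz inequality, the trace test rejects on $Y_0(x/d)$ with probability $O(\sqrt{\alpha_d})$. So its power on $Y$ tends to zero. ∎

### B.5 Proof of Theorem 4.1

Given $v$, the law of $Y$ is $\mathrm P_v$ with $\Psi=I-UU^*$. The eigenvalues of $\Psi$ lie in $[0,1)$, and $\Psi\simeq\operatorname{diag}(\psi_\kappa)$. Hence
$$d^{-1}\operatorname{tr}\Psi^2\to\langle\psi_\kappa,\psi_\kappa\rangle=\kappa/4<1,$$
and Lemma B.3 applies. ∎

### B.6 Proofs of the corollaries

For VR(1,0), $h=\psi_4$, so $\kappa_*=4$. For VR(2,1), (A.6) gives $\kappa_*=2/(1-w_*)=3+\sqrt5$.

For VR(2,0), $h=|1+\frac38i\omega-\frac9{128}\omega^2|^{-2}$. By (A.4),
$$\langle h,\psi_\kappa\rangle=\frac43\cdot\frac{x}{1+x},\qquad x=\frac{3\kappa}8+\frac{9\kappa^2}{128}.$$
Solving $x=3$ gives $\kappa_*=\frac83(\sqrt7-1)$. The first-order values in Table 1 are $d^\gamma/\theta_*$.

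For VR($L$,0), (3.3) reads $\langle h,1-\psi_{\kappa_*}\rangle=1/(2L-1)$. As $L\to\infty$, $b_L\to\pi$ and $h\to1_{(0,\pi)}$ almost everywhere, so $\kappa_*\to\infty$. By dominated convergence,
$$\frac{\kappa_*^2}{2L-1}=\frac1\pi\int_0^\infty h(\omega)\frac{\kappa_*^2\omega^2}{\omega^2+\kappa_*^2}\,d\omega\to\frac{\pi^2}3.$$
This proves Corollary 3.1.

For Corollary 4.1, combine (3.3) with $\langle h,h\rangle=1$ and $\langle\psi_\kappa,\psi_\kappa\rangle=\kappa/4$. The cosine equals one only if $h$ is proportional to some $\psi_\kappa$. In (3.1) and (3.2), this happens only for VR(1,0). ∎
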